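\documentclass[reqno]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\bf E}}
\newcommand{\Prob}{{\bf P}}
\newcommand{\Var}{{\bf Var}\,}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\title{A distribution-free test for Zipf's law by deviations from Heaps' law,
and the exact condition for its validity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Words of a text are drawn independently from an infinite dictionary, and $R_n$ counts the
distinct words among the first $n$. Chebunin and Kovalevskii showed that the normalized
deviations of $R_1,\ldots,R_n$ from a fitted power function have a centered Gaussian limit
when the word probabilities are $ci^{-1/\theta}(1+o(i^{-1/2}))$. The limit depends on the
unknown $\theta$. We prove that, among all word distributions, their conclusion holds if and
only if $\E R_n=Cn^\theta+o(n^{\theta/2})$, and that no other estimator of $\theta$ enlarges
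this class. We then give an explicit transformation of the data whose limit, on exactly the
same class, is the standard Wiener process. The resulting test has classical critical values,
and its condition for consistency cannot be improved by any other test.
\end{abstract}

\section{Introduction}

Consider a text whose words are drawn independently from an infinite dictionary with
probabilities $p_1\ge p_2\ge\ldots>0$. Let $R_k$ count the distinct words among the first $k$,
with $R_0=0$. In this model Zipf's law is the relation
\begin{equation}\label{Zipf}
p_i\sim ci^{-1/\theta},\qquad 0<\theta<1,\quad c>0,
\end{equation}
and Heaps' law is the power growth of $R_k$. We assume neither (\ref{Zipf}) nor any other
regularity unless we say so.

Bahadur (1960) deduced $\E R_n\sim c^\theta\Gamma(1-\theta)n^\theta$ from (\ref{Zipf}).
Karlin (1967) added a strong law and a central limit theorem. We shall use the following
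functional central limit theorem (FCLT) of Chebunin and Kovalevskii (2016, Theorem 3).
If $\alpha(x)=\#\{i:p_i\ge1/x\}$ varies regularly with index $\theta\in(0,1)$, then
$(R_{[nt]}-\E R_{[nt]})/\sqrt{\E R_n}$, $0\le t\le1$, converges weakly in the uniform metric
to a continuous centered Gaussian process $Z_\theta$ with covariance
\[
K(s,t)=(s+t)^\theta-\max(s,t)^\theta .
\]

Chebunin and Kovalevskii (2019) built a goodness-of-fit test on this theorem. For a real
statistic $\widetilde\theta=\widetilde\theta_n$, the {\em empirical bridge} $\widetilde Z_n$ is
the polygonal line with $\widetilde Z_n(0)=0$ and
\[
\widetilde Z_n(k/n)=\bigl(R_k-(k/n)^{\widetilde\theta}R_n\bigr)/\sqrt{R_n},\qquad 1\le k\le n .
\]
Their main result (Theorem 4.1 of the arXiv version) concerns a class of integral estimators
$\widehat\theta$. It says that the corresponding bridge $\widehat Z_n$ converges weakly to a
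centered Gaussian process $\widehat Z_\theta$, provided that
\begin{equation}\label{CK}
p_i=ci^{-1/\theta}\bigl(1+o(i^{-1/2})\bigr).
\end{equation}
Chakrabarty et al.\ (2020) implemented the test for the Zipf--Mandelbrot law, a special case of
(\ref{CK}). The law of $\widehat Z_\theta$ depends on $\theta$ and on the estimator, so they
compute the eigenvalues of its covariance numerically. Chebunin and Kovalevskii (2022) added the
text read backwards, again under (\ref{CK}) and with a limit depending on $\theta$. We know of
no necessary condition for these limit theorems, no version with a parameter-free limit, and no
theorem on the power of the tests.

The present paper supplies all three. The relevant conditions are
\begin{equation}\tag{$O$}
\E R_n=Cn^\theta+O(n^{\theta/2})
\end{equation}
and, for a real number $b$,
\begin{equation}\tag{$H_b$}
\E R_n=Cn^\theta+bn^{\theta/2}+o(n^{\theta/2}),
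\end{equation}
each understood to hold for some $C>0$ and $\theta\in(0,1)$. We prove that $\widehat Z_n$ is
bounded in probability if and only if $(O)$ holds, converges if and only if some $(H_b)$ holds,
and has a centered limit if and only if $(H_0)$ holds. Necessity is proved for arbitrary
probabilities and arbitrary estimators. Next we transform $(R_1,\ldots,R_n)$ into a process that
converges to the standard Wiener process if and only if $(H_0)$ holds. Finally, we bound the power
of the resulting test for every distribution and every $n$, and show that the condition for
consistency given by this bound is optimal.

Several ingredients come from earlier work. Relation $(H_0)$ is an intermediate step in Chebunin
and Kovalevskii (2019), and our proof of its sufficiency for the bridge follows their
linearization. Turning an empirical process with estimated parameters into a Wiener process is an
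idea of Khmaladze (1981), though our transformation is different. Of its two factors, the
operator $T_\theta$ is known: see Jeulin and Yor (1990) for Brownian motion and Jost (2007) for
self-similar Gaussian processes. The other factor, $S_\theta$, starts from the decomposition of
time-changed Brownian motion in Durieu and Wang (2016). Our observation is that this
decomposition is generated by a Markov operator, which makes it possible to whiten $Z_\theta$.

Section 2 treats the estimators and relates the conditions to the word probabilities. Section 3
describes the transformation when $\theta$ is known. The main results, for unknown $\theta$, are
in Section 4. Section 5 contains all the proofs.

\section{Estimation of the rate}

Let $\cC$ be the space of continuous functions on $[0,1]$ with the uniform norm $\|\cdot\|$.
For $a>0$, let $\cC_a$ be the Banach space of all $f\in\cC$ with $f(t)=o(t^a)$ as $t\to0$, normed
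by $\|f\|_a=\sup_{t>0}t^{-a}|f(t)|$. Weak convergence is denoted by $\Rightarrow$.

Let $R(x)$, $x\ge0$, be the linear interpolation of the sequence $R_k$, and put $m(x)=\E R(x)$.
Under $(O)$ we write $\sigma_n=\sqrt{Cn^\theta}$ and
\[
Z_n(t)=\frac{R(nt)-m(nt)}{\sigma_n},\qquad
h_n(t)=\frac{m(nt)-\sigma_n^2t^\theta}{\sigma_n},\qquad Y_n=Z_n+h_n ,
\]
so that
\begin{equation}\label{dec}
R(nt)=\sigma_n^2t^\theta+\sigma_nY_n(t).
\end{equation}

We use two estimators,
\[
\widehat\theta=\int_0^1\log^+R_{[nt]}\,dA(t),\qquad
\theta^*=R_n\Big/\int_0^1R(nt)\,\frac{dt}{t}.
\]
Here $\log^+x=\log\max(x,1)$, and $dA$ is a signed measure on $(0,1]$ with
\begin{equation}\label{A}
\int_0^1dA(t)=0,\qquad\int_0^1\log t\,dA(t)=1,\qquad\int_0^1t^{-1/2}|dA(t)|<\infty .
\end{equation}
The first estimator is that of Chebunin and Kovalevskii (2019), whose limit theorems require $dA$
to vanish near zero. The second is, up to interpolation, the likelihood estimator for a Poisson
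process with a power mean function (Crow, 1974).

\medskip
{\bf Theorem 2.1} {\em Under $(O)$, both $\sigma_n(\widehat\theta-\theta)$ and
$\sigma_n(\theta^*-\theta)$ are bounded in probability, and}
\[
\sigma_n(\widehat\theta-\theta)=\int_0^1t^{-\theta}Y_n(t)\,dA(t)+o_p(1).
\]

For $(H_0)$, the accuracy demanded in (\ref{CK}) is needed only for sums of probabilities.

\medskip
{\bf Theorem 2.2} {\em Suppose that $c>0$, $0<\theta<1$, $\beta\in\mathbb R$ and
\begin{equation}\label{tail}
\sum_{i>k}p_i=\frac{c\theta}{1-\theta}\,k^{1-1/\theta}\bigl(1+\beta k^{-1/2}+o(k^{-1/2})\bigr).
\end{equation}
Then $(H_b)$ holds with $C=c^\theta\Gamma(1-\theta)$ and
$b=\beta\theta c^{\theta/2}\Gamma(2-\theta/2)/(1-\theta)$.}

\medskip
{\bf Example 2.1} Condition (\ref{CK}) gives (\ref{tail}) with $\beta=0$. Now start from
$p_i=ci^{-1/\theta}$ and replace the probabilities in each block $j^3\le i<(j+1)^3$ by their
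average. The relative errors of the $p_i$ reach the order $i^{-1/3}$, so (\ref{CK}) fails. Those
of the tail sums are $O(k^{-2/3})$, so $(H_0)$ holds. On the other hand,
$p_i=ci^{-1/\theta}(1+i^{-1/2})$ satisfies $(H_b)$ with $b\ne0$.

\medskip
{\bf Example 2.2} In the random typing model, letters are typed independently with positive
probabilities $q_1,\ldots,q_r$, $r\ge2$, until a space, of probability $q_0>0$, ends the word.
If some ratio $\log q_j/\log q_l$ with $j,l\ge1$ is irrational, then Zipf's law (\ref{Zipf}) holds
(Conrad and Mitzenmacher, 2004; Bochkarev and Lerner, 2016). Yet $(O)$ fails for every choice of
the $q_j$, as we show in Section 5.

\section{A Wiener limit for a known rate}

For $0<\theta<1$, let $\xi$ be a random variable with
\[
\Prob(\xi\le s)=\Bigl(\frac{s}{1+s}\Bigr)^{1-\theta},\qquad s\ge0 .
\]
Define operators on functions on $[0,1]$ by
\[
T_\theta f(t)=f(t)-\theta\int_0^tf(s)\,\frac{ds}{s},\qquad
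G_\theta f(t)=\E f\bigl(\min(t\xi,1)\bigr),
\]
\[
S_\theta=(I-G_\theta)^{-1/2}=\sum_{k=0}^\infty\binom{2k}{k}4^{-k}G_\theta^k .
\]
An estimate of $\theta$ may be $1$ or larger. For such values we keep the formula for $T_\theta$
and put $S_\theta=I$.

\medskip
{\bf Theorem 3.1} {\em Let $0<\theta<1$.

(i) For $0<a<\theta$, the series for $S_\theta$ converges geometrically in the operator norm of
$\cC_a$. The operators $T_\theta$ and $S_\theta$ are bounded on $\cC_a$ and are norm continuous in
$\theta\in(a,1)$.

(ii) The process $T_\theta Z_\theta$ has the same law as $Z_\theta$.

(iii) The process $(S_\theta Z_\theta)(u^{1/\theta})$, $0\le u\le1$, is a standard Wiener process.}

\medskip
The operator $T_\theta$ annihilates $t^\theta$. So it removes the trend in (\ref{dec}) without
changing the law of the limiting noise, and $S_\theta$ then whitens that noise. Below, $W$ is a
standard Wiener process on $[0,1]$.

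\medskip
{\bf Corollary 3.1} {\em Under $(H_0)$, the process
$R_n^{-1/2}\bigl(S_\theta T_\theta R(n\,\cdot)\bigr)(u^{1/\theta})$, $0\le u\le1$, converges weakly
in $\cC$ to $W$.}

\section{A criterion and a test for an unknown rate}

Put
\[
Lf(t)=f(t)-t^\theta f(1)-t^\theta\log t\int_0^1s^{-\theta}f(s)\,dA(s).
\]
The limit found by Chebunin and Kovalevskii (2019) is $\widehat Z_\theta=LZ_\theta$.

\medskip
{\bf Theorem 4.1} {\em Let $(p_i)$ be any distribution on an infinite dictionary.

(i) If $\|\widetilde Z_n\|$ is bounded in probability for some sequence of statistics
$\widetilde\theta$, then $(O)$ holds. Conversely, under $(O)$, $\|\widehat Z_n\|$ is bounded in
probability.

(ii) If $\widetilde Z_n$ converges weakly in $\cC$ for some sequence of statistics
$\widetilde\theta$, then $(H_b)$ holds for some $b$. If the limit is centered, then $b=0$.

(iii) Under $(H_b)$, $\widehat Z_n\Rightarrow\widehat Z_\theta+bC^{-1/2}L(t^{\theta/2})$ in $\cC$.

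In particular, $\widehat Z_n\Rightarrow\widehat Z_\theta$ for some $\theta\in(0,1)$ if and only if
$(H_0)$ holds.}

\medskip
By Example 2.1, this class is strictly wider than (\ref{CK}), but $o$ cannot be replaced by $O$ in
(\ref{CK}). By Example 2.2, no estimator makes the bridge of a randomly typed text bounded in
probability.

To remove both $\theta$ and the estimator from the limit, we apply $T$ twice. Define
\[
V_n(u)=\frac{1}{\sqrt{R_n}}\Bigl(S_{\widetilde\theta}\,T_{\widetilde\theta}^2\,R(n\,\cdot)\Bigr)
\bigl(u^{1/\widetilde\theta}\bigr),\qquad0\le u\le1,
\]
with $V_n=0$ if $\widetilde\theta\le0$. The definition makes sense because $R(n\,\cdot)\in\cC_a$
for all $a<1$.

\medskip
{\bf Theorem 4.2} {\em Assume $(H_b)$, and let $\widetilde\theta$ be any estimator with
$\widetilde\theta-\theta=o_p(n^{-\theta/4})$, for example $\widehat\theta$ or $\theta^*$. Then
\[
V_n\Rightarrow W+bC^{-1/2}g_\theta\quad\mbox{in }\cC,\qquad\mbox{where}\quad
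g_\theta(u)=(S_\theta t^{\theta/2})(u^{1/\theta})\ge\sqrt u .
\]
In particular, $V_n\Rightarrow W$ under $(H_0)$.}

\medskip
{\bf Corollary 4.1} {\em For such an estimator, under $(H_0)$,
$\int_0^1V_n^2(u)\,du\Rightarrow\int_0^1W^2(u)\,du$, and for $z>0$}
\[
\Prob(\|V_n\|\le z)\to\Prob(\|W\|\le z)=
\frac4\pi\sum_{k=0}^\infty\frac{(-1)^k}{2k+1}\exp\Bigl(-\frac{\pi^2(2k+1)^2}{8z^2}\Bigr).
\]

Thus no eigenvalues have to be computed for the omega-squared statistic. The formula of Smirnov
(1937) applies with $\lambda_k=\pi^2(k-1/2)^2$ and Fredholm determinant $\cos\sqrt\lambda$,
whatever $\theta$ is.

We study the power of the test based on the uniform norm. Write $V_n^*$ for $V_n$ with
$\widetilde\theta=\theta^*$. Fix $\varepsilon\in(0,1)$ and define $z$ by
$\Prob(\|W\|>z)=\varepsilon$; for example, $z\approx2.24$ for $\varepsilon=0.05$. The test rejects
when $\|V_n^*\|>z$. Let
\[
\pi_n=\Prob(\|V_n^*\|>z),\qquad
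d_n=\inf_{\vartheta\ge0}\ \max_{1\le k\le n}\frac{|\E R_k-(k/n)^\vartheta\,\E R_n|}{\sqrt{\E R_n}} .
\]
The number $d_n$ measures how far the mean vocabulary growth is from Heaps' law.

\medskip
{\bf Theorem 4.3} {\em Let $(p_i)$ be any distribution on an infinite dictionary.

(i) For every $n$,
\[
1-\pi_n\le(8z+3)^2/d_n^2 .
\]
If $(O)$ fails, then $\limsup\pi_n=1$.

(ii) The following are equivalent: (a) $(H_0)$ holds; (b) $V_n^*\Rightarrow W$ in $\cC$;
(c) $\pi_n\to\varepsilon$; (d) $\limsup\pi_n\le\varepsilon$.}

\medskip
By (i), the test is consistent against every sequence of distributions with $d_n\to\infty$. No test
is consistent under the weaker requirement that $d_n$ exceed a large constant, even if it uses the
whole text and knows the null distribution. To see this, take $B$ below to be its acceptance region.

\medskip
{\bf Theorem 4.4} {\em Let $(p_i)$ satisfy $(H_0)$ and let $D>0$. There are $\gamma>0$ and word
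distributions $q^{(n)}$ such that, for all large $n$, we have $d_n(q^{(n)})\ge D$ and
\[
\Prob_{q^{(n)}}(B)\ge\gamma\,\Prob_p(B)^2
\]
for every event $B$ determined by the first $n$ words.}

\section{Proofs}

We have $m(k)=\sum_i(1-(1-p_i)^k)$. Hence $m$ is strictly increasing, concave and unbounded, its
slope is at most $1$, $m(x)=x$ on $[0,1]$, and $m(x)=o(x)$ at infinity. Since
$(1-p_i-p_l)^k\le(1-p_i)^k(1-p_l)^k$, the events that different words are absent are negatively
correlated. Therefore
\begin{equation}\label{var}
\Var R_k\le m(k).
\end{equation}
Let $\Phi(x)=\sum_i(1-e^{-xp_i})$. From $0\le e^{-kp}-(1-p)^k\le kp^2e^{-(k-1)p}/2\le p/2$ we get
\begin{equation}\label{Phi}
|m(x)-\Phi(x)|\le2,\qquad x\ge0 .
\end{equation}
By Karamata's theorem, $\Phi(x)\sim Cx^\theta$ is equivalent to
\begin{equation}\label{alpha}
\alpha(x)\sim Cx^\theta/\Gamma(1-\theta)
\end{equation}
(Gnedin, Hansen and Pitman, 2007, Section 7). So (\ref{alpha}) and the FCLT are available under $(O)$.

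\medskip
{\bf Lemma 5.1} {\em Assume $(O)$ and let $0<a<\theta/2$. Then $Z_n\Rightarrow Z_\theta$ in $\cC_a$,
and $h_n$ is bounded in $\cC_a$. Under $(H_b)$, $h_n\to bC^{-1/2}t^{\theta/2}$ in $\cC_a$.}

\medskip
{\em Proof.} The function $x^{-\theta/2}|m(x)-Cx^\theta|$ is bounded on $(0,\infty)$. So
$h_n(t)=O(t^{\theta/2})$ uniformly in $n$ and $t$. Under $(H_b)$ the stated convergence of $h_n$ is
uniform on each $[\delta,1]$, $\delta>0$. Both claims about $h_n$ follow.

Let $Q_j$ be the total probability of the words absent from the first $j$ places. Then
\[
R_k-m(k)=\sum_{j=0}^{k-1}(R_{j+1}-R_j-Q_j)+\sum_{j=0}^{k-1}(Q_j-\E Q_j).
\]
The first sum is a martingale with variance at most $\sum_{j<k}\E Q_j=m(k)$. By negative correlation,
\[
\Var Q_j\le\sum_ip_i^2(1-p_i)^j\le\binom{j+2}{2}^{-1}m(j+2).
\]
The last step holds because $\binom{j+2}2\sum_ip_i^2(1-p_i)^j$ is the mean number of words seen
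exactly twice in $j+2$ places. Doob's inequality now gives
\[
\E\max_{k\le N}|R_k-m(k)|\le2\sqrt{m(N)}+\sum_{j<N}\sqrt{\Var Q_j}=O(N^{\theta/2}).
\]
Since $Z_n=0$ on $[0,1/n]$, we obtain $\E\sup_{t\le\delta}|Z_n(t)|=O(\delta^{\theta/2})$ uniformly
in $n$ and $\delta\in(0,1]$. Summing over the intervals $[2^{-j-1}\delta,2^{-j}\delta]$ yields
\[
\E\sup_{0<t\le\delta}t^{-a}|Z_n(t)|=O(\delta^{\theta/2-a}).
\]
By the FCLT, $t^{-a}Z_n(t)$ converges weakly to $t^{-a}Z_\theta(t)$ on each $[\delta,1]$. With the
last bound this gives tightness in $\cC_a$ and identifies the limit. \eop

Whenever $(O)$ is in force, we take $a=\theta^2/2$. Then $a<\theta/2$ and $\theta-a<1/2$. So
$f\mapsto\int t^{-\theta}f(t)\,dA(t)$ is a bounded functional on $\cC_a$, and $L$ is a bounded
operator from $\cC_a$ to $\cC$. By Lemma 5.1, $\|Y_n\|_a=O_p(1)$ and $R_n/\sigma_n^2\to1$ in
probability.

\medskip
{\em Proof of Theorem 2.1}

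By (\ref{dec}), $R_n=\sigma_n^2+O_p(\sigma_n)$ and
$\int_0^1R(nt)\,dt/t=\sigma_n^2/\theta+O_p(\sigma_n)$. This proves the claim about $\theta^*$.

By (\ref{A}), $\sigma_n(\widehat\theta-\theta)=\int F_n\,dA$, where
$F_n(t)=\sigma_n\bigl(\log^+R_{[nt]}-\log(\sigma_n^2t^\theta)\bigr)$. Define $t_n$ by
$\sigma_nt_n^{\theta-a}=\log n$. Then $t_n\to0$ and $\log n=O(|\log t_n|)$.

For $t\le t_n$ we have $\sigma_n\le t^{a-\theta}\log n$. As $R_{[nt]}\le n$, it follows that
$F_n(t)=O(t^{a-\theta}\log^2t)=O(t^{-1/2})$. Also $t^{-\theta}|Y_n(t)|\le\|Y_n\|_at^{-1/2}$. By
(\ref{A}), the integrals of both functions over $(0,t_n]$ are $o_p(1)$.

For $t>t_n$ write $R_{[nt]}=\sigma_n^2t^\theta(1+\rho)$, where $\rho=\rho_n(t)$. Using
$|R_{[nt]}-R(nt)|\le1$ and $\sigma_n^{-1}\le t^{\theta-a}/\log n$, we get, for $n\ge3$,
\[
|\sigma_n\rho-t^{-\theta}Y_n(t)|\le\frac{t^{-a}}{\log n},\qquad
\sigma_n|\rho|\le(\|Y_n\|_a+1)t^{a-\theta},\qquad|\rho|\le\frac{\|Y_n\|_a+1}{\log n}.
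\]
When $|\rho|\le1/2$ we have $F_n=\sigma_n\log(1+\rho)=\sigma_n\rho+O(\sigma_n\rho^2)$. Hence
\[
\sup_{t>t_n}t^{1/2}|F_n(t)-t^{-\theta}Y_n(t)|=O_p(1/\log n).
\]
Integration against $dA$ gives the expansion, and its right side is $O_p(1)$. \eop

{\em Proof of Theorem 2.2}

Since the $p_i$ are nonincreasing,
\[
\Psi(x):=\sum_i\min(xp_i,1)=\min_{k\ge0}\Bigl(k+x\sum_{i>k}p_i\Bigr),
\]
and the minimum is attained at $k=\alpha(x)$, which tends to infinity. Put $\kappa=(cx)^\theta$,
$u=k/\kappa$ and $f(u)=u+\frac{\theta}{1-\theta}u^{1-1/\theta}$. By (\ref{tail}), as $k\to\infty$,
\[
k+x\sum_{i>k}p_i=\kappa f(u)+\frac{\theta}{1-\theta}\sqrt\kappa\,u^{1/2-1/\theta}(\beta+o(1))
=\kappa f(u)(1+o(1)).
\]
The function $f$ is strictly convex with minimum $f(1)=1/(1-\theta)$. Comparison with $k=[\kappa]$
shows that $\alpha(x)/\kappa\to1$. Use $k=[\kappa]$ for an upper bound, and $k=\alpha(x)$ with
$f\ge f(1)$ for a lower bound. This gives
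\[
(1-\theta)\Psi(x)=(cx)^\theta+\theta\beta(cx)^{\theta/2}+o(x^{\theta/2}).
\]
As $\Psi(x)\le x$, the remainder is $O(x^{\theta/2})$ on all of $(0,\infty)$. The identity
$1-e^{-v}=\int_0^\infty\min(v,y)e^{-y}dy$ gives $\Phi(x)=\int_0^\infty\Psi(x/y)\,ye^{-y}dy$.
Dominated convergence and (\ref{Phi}) yield $(H_b)$ with the stated constants. \eop

{\em Proof of the claim in Example 2.2}

Suppose that $(O)$ holds, and let $f(s)=1-\sum_{j\ge1}q_j^s$. Counting the empty word, we have for
$\theta<{\rm Re}\,s<1$
\[
\int_0^\infty\Phi(x)x^{-s-1}dx=\frac{\Gamma(1-s)}{s}\sum_ip_i^s=\frac{\Gamma(1-s)\,q_0^s}{s\,f(s)}.
\]
By $(O)$, the left side minus $C/(s-\theta)$ extends holomorphically to
$\theta/2<{\rm Re}\,s<1$. So $\theta$ is a zero of $f$, and the only one in this strip. By
Dirichlet's approximation theorem there are $y_k\to\infty$ with $q_j^{{\rm i}y_k}\to1$ for all $j$.
Then $f(s+{\rm i}y_k)\to f(s)$ locally uniformly, and Hurwitz's theorem gives zeros of $f$ close to
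$\theta+{\rm i}y_k$. This is a contradiction. \eop

{\em Proof of Theorem 3.1}

(i) The map $f\mapsto\int_0^tf(s)\,ds/s$ has norm at most $1/a$ on $\cC_a$. This settles the claims
about $T_\theta$. The variable $\xi/(1+\xi)$ has the beta distribution with parameters $1-\theta$
and $1$, so
\[
\rho:=\E\xi^a=\frac{\Gamma(1-\theta+a)\Gamma(1-a)}{\Gamma(1-\theta)}.
\]
This is a strictly convex function of $a$ that equals $1$ at $a=0$ and at $a=\theta$. Hence
$\rho<1$. We have $|G_\theta f(t)|\le\rho\|f\|_at^a$, and $G_\theta f\in\cC_a$ by dominated
convergence. So the series for $S_\theta$ converges geometrically, and locally uniformly in
$\theta\in(a,1)$. If $w_\theta$ is the density of $\xi$, the norm of $G_\vartheta-G_\theta$ is at
most $\int_0^\infty s^a|w_\vartheta(s)-w_\theta(s)|\,ds$. This tends to zero as
$\vartheta\to\theta$, by Scheff\'e's lemma.

(ii) Lemma 5.1, applied to an exact power law, shows that $Z_\theta\in\cC_a$ almost surely for
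$a<\theta/2$. The kernel $K$ is homogeneous of degree $\theta$. So
$X(v)=e^{-\theta v/2}Z_\theta(e^v)$, $v\le0$, is a stationary Gaussian process with continuous
covariance. We have
\[
e^{-\theta v/2}\,T_\theta Z_\theta(e^v)=X(v)-\theta\int_0^\infty e^{-\theta y/2}X(v-y)\,dy .
\]
This filter has the transfer function
\[
1-\frac{\theta}{\theta/2+{\rm i}\lambda}=\frac{{\rm i}\lambda-\theta/2}{{\rm i}\lambda+\theta/2},
\]
whose modulus is one. It therefore preserves the spectral measure of $X$, and so its law.

(iii) Let $M(s,t)=\min(s,t)^\theta$ on $[0,1]^2$. Write $G_{(1)}$ and $G_{(2)}$ for $G_\theta$
acting on the first and on the second variable. These two operators commute. Since $s\le1$,
\begin{align*}
G_{(2)}M(s,t)=\E\min(s,t\xi)^\theta
&=\int_0^s\theta v^{\theta-1}\Bigl(1-\Bigl(\frac{v}{v+t}\Bigr)^{1-\theta}\Bigr)dv\\
&=s^\theta+t^\theta-(s+t)^\theta .
\end{align*}
Hence $K=(I-G_{(2)})M$. The result is symmetric in $s$ and $t$, so $G_{(1)}M=G_{(2)}M$. By
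induction, $G_{(1)}^jM=G_{(2)}^jM$ for all $j$.

Put $c_k=\binom{2k}k4^{-k}$, so that $\sum_{j+k=l}c_jc_k=1$ for every $l$. Fix $a\in(0,\theta/2)$.
Since $K(t,t)\le t^{2a}$, the standard deviation of $G_\theta^kZ_\theta(t)$ is at most $\rho^k$.
Likewise $0\le G_{(2)}^lM\le\rho^l$. So the covariance of $S_\theta Z_\theta$ can be computed term
by term, and it equals
\[
\sum_{j,k\ge0}c_jc_k\,G_{(1)}^jG_{(2)}^k(I-G_{(2)})M=\sum_{l\ge0}G_{(2)}^l(I-G_{(2)})M=M .
\]
The process $S_\theta Z_\theta$ is continuous, centered and Gaussian, which proves (iii). \eop

Corollary 3.1 follows from Theorem 3.1 and Lemma 5.1, because
$T_\theta R(n\,\cdot)=\sigma_nT_\theta Y_n$.

Necessity in Theorems 4.1 and 4.3 rests on the next three lemmas.

\medskip
{\bf Lemma 5.2} {\em For any distribution, any $n$, any statistic $\widetilde\theta$ and any $x\ge0$,}
\[
\Prob(\|\widetilde Z_n\|\le x)\le(x+3)^2/d_n^2 .
\]

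{\em Proof.} Since $R_k\le R_n$, replacing a negative $\widetilde\theta$ by $0$ does not increase
$\|\widetilde Z_n\|$. So let $\widetilde\theta\ge0$. Fix $d\in(0,d_n)$. The sets
\[
\{\vartheta\ge0:\ |m(k)-(k/n)^\vartheta m(n)|\le d\sqrt{m(n)}\},\qquad1\le k\le n,
\]
are intervals without a common point. Hence two of them, with nonrandom indices $k$ and $l$, have
empty intersection, and $\widetilde\theta$ lies outside one of these two. On the event
$\|\widetilde Z_n\|\le x$ this implies
\[
d\sqrt{m(n)}\le x\sqrt{R_n}+|R_k-m(k)|+|R_l-m(l)|+|R_n-m(n)| .
\]
By (\ref{var}), the second moment of the right side is at most $(x+3)^2m(n)$. Apply Chebyshev's
inequality and let $d\uparrow d_n$. \eop

{\bf Lemma 5.3} {\em If the sequence $d_n$ is bounded, then $(O)$ holds.}

\medskip
{\em Proof.} A priori $m$ may grow arbitrarily slowly, so we work with its inverse. Let
$\tau(y)=\log m^{-1}(e^y)$ and $l_j=\tau(j)-\tau(j-1)$. We have $\tau(y)\ge y$, and $l_j\ge1$
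because $m(x)/x$ is nonincreasing.

Let $j$ be a large integer. For $v\in[0,2]$ put $k_v=[e^{\tau(j-v)}]$, and let $n=k_0$. Uniformly
in $v$,
\[
m(k_v)=e^{j-v}+O(1),\qquad\log k_v=\tau(j-v)+O(e^{-j}).
\]
Since $d_n=O(1)$, there is $\vartheta_j\ge0$, not depending on $v$, such that
$(k_v/n)^{\vartheta_j}=e^{-v}+O(e^{-j/2})$. Taking logarithms,
\[
\vartheta_j\bigl(\tau(j)-\tau(j-v)+O(e^{-j})\bigr)=v+O(e^{-j/2}).
\]
For $v=1$ this gives $\vartheta_jl_j=1+O(e^{-j/2})$. Therefore
\begin{equation}\label{tau}
\tau(j)-\tau(j-v)=l_j\bigl(v+O(e^{-j/2})\bigr),\qquad0\le v\le2 .
\end{equation}
The case $v=2$ reads $l_{j-1}=l_j(1+O(e^{-j/2}))$. The errors are summable, so
$l_j=1/\theta+O(e^{-j/2})$ for some $\theta\in(0,1]$. Sum over $j$, and use (\ref{tau}) between
consecutive integers. We obtain
\[
\tau(y)=y/\theta+{\rm const}+O(e^{-y/2}),\qquad y\to\infty .
\]
With $y=\log m(x)$ this becomes $m(x)=Cx^\theta(1+O(m(x)^{-1/2}))$ for some $C>0$. Finally,
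$\theta=1$ is excluded by $m(x)=o(x)$. \eop

Under $(O)$, consider the functional
\[
\ell(f)=f(1)-2^{1+\theta}f(1/2)+4^\theta f(1/4).
\]
It vanishes on $t^\theta$ and on $t^\theta\log t$. The summation in the next proof is of a kind
familiar from slow variation with remainder (Bingham, Goldie and Teugels, 1987).

\medskip
{\bf Lemma 5.4} {\em If $(O)$ holds and $\ell(h_n)\to\beta$, then $(H_b)$ holds with
$b=\beta\sqrt C\,(2^{\theta/2}-1)^{-2}$.}

\medskip
{\em Proof.} Let $r(x)=x^{-\theta}m(x)-C$ and $\delta(x)=r(x)-2r(x/2)+r(x/4)$. The function
$x^\theta\delta(x)=\ell(m(x\,\cdot))$ is Lipschitz in $x$ and equals $\sigma_n\ell(h_n)$ at $x=n$.
So $\delta(x)=(\beta\sqrt C+o(1))x^{-\theta/2}$ for real $x\to\infty$. Since
$r(x)=O(x^{-\theta/2})$, we may collect the coefficients of each $r(2^jx)$ to verify the first
equality in
\[
r(x)=\sum_{k\ge2}(k-1)\,\delta(2^kx)=(\beta\sqrt C+o(1))\,x^{-\theta/2}\sum_{k\ge2}(k-1)2^{-k\theta/2}.
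\]
The last sum equals $(2^{\theta/2}-1)^{-2}$. \eop

{\em Proof of Theorem 4.1}

If $\|\widetilde Z_n\|=O_p(1)$, then $d_n$ is bounded by Lemma 5.2, and $(O)$ follows from Lemma 5.3.

Now assume $(O)$, and let $\Delta_n=\sigma_n(\widetilde\theta-\theta)$ be bounded in probability.
For $0<\vartheta\le1$, the function $t^\vartheta$ differs from its linear interpolation at the
points $k/n$ by at most $n^{-\vartheta}$. Since $\sqrt{R_n}\,n^{-\widetilde\theta}=o_p(1)$, we have,
uniformly in $t$,
\[
\widetilde Z_n(t)=\bigl(R(nt)-t^{\widetilde\theta}R_n\bigr)/\sqrt{R_n}+o_p(1).
\]
The function $t^\vartheta\log^2t$ is bounded for $t\in(0,1]$ and $\vartheta\ge\theta/2$. So Taylor's
formula gives $t^{\widetilde\theta}=t^\theta+(\widetilde\theta-\theta)t^\theta\log t+O_p(\sigma_n^{-2})$
uniformly in $t$. With (\ref{dec}) this yields, again uniformly,
\begin{equation}\label{lin}
\widetilde Z_n(t)=Y_n(t)-t^\theta Y_n(1)-\Delta_nt^\theta\log t+o_p(1).
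\end{equation}
By Theorem 2.1, $\|\widehat Z_n-LY_n\|=o_p(1)$. Lemma 5.1 now gives (iii) and the rest of (i).

To prove (ii), let $\widetilde Z_n\Rightarrow\widetilde Z$. Then $(O)$ holds by (i). For $k=[n/2]$,
\[
(k/n)^{\widetilde\theta}=R_k/R_n+O_p(\sigma_n^{-1})=(k/n)^\theta+O_p(\sigma_n^{-1}).
\]
Thus $\Delta_n=O_p(1)$, and (\ref{lin}) applies. The functional $\ell$ removes the estimator:
\[
\ell(\widetilde Z_n)=\ell(Z_n)+\ell(h_n)+o_p(1).
\]
If $\beta$ is a limit point of the bounded sequence $\ell(h_n)$, then $\ell(\widetilde Z)$ has the
law of $\ell(Z_\theta)+\beta$, and so $\beta=\E\ell(\widetilde Z)$. Hence
$\ell(h_n)\to\E\ell(\widetilde Z)$, and Lemma 5.4 gives both claims of (ii). \eop

{\em Proof of Theorem 4.2}

Put $\Lambda_\vartheta=S_\vartheta T_\vartheta^2$. Since
$T_\vartheta t^\theta=(1-\vartheta/\theta)t^\theta$, relation (\ref{dec}) gives, on the event
$a<\widetilde\theta<1$,
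\[
\sigma_n^{-1}\Lambda_{\widetilde\theta}R(n\,\cdot)
=\sigma_n(1-\widetilde\theta/\theta)^2\,S_{\widetilde\theta}\,t^\theta+\Lambda_{\widetilde\theta}Y_n .
\]
By assumption, $\sigma_n(1-\widetilde\theta/\theta)^2=o_p(1)$. Theorem 3.1(i) and
$\|Y_n\|_a=O_p(1)$ then show that
\begin{equation}\label{main}
\bigl\|R_n^{-1/2}\Lambda_{\widetilde\theta}R(n\,\cdot)-\Lambda_\theta Z_n-\Lambda_\theta h_n\bigr\|=o_p(1).
\end{equation}
So far only $(O)$ and the rate of $\widetilde\theta$ have been used.

By Lemma 5.1 and Theorem 3.1, $\Lambda_\theta Z_n$ converges weakly to the process $W(t^\theta)$.
Since $T_\theta t^{\theta/2}=-t^{\theta/2}$, condition $(H_b)$ gives
$\Lambda_\theta h_n\to bC^{-1/2}S_\theta t^{\theta/2}$. The map that sends $(f,\vartheta)$ to the
function $f(u^{1/\vartheta})$ is continuous from $\cC\times(0,\infty)$ to $\cC$. This proves the
convergence of $V_n$. The bound on $g_\theta$ holds because $S_\theta f\ge f$ for $f\ge0$. \eop

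Corollary 4.1 follows by the continuous mapping theorem.

The inequality of Anderson (1955) is known to be strict for Gaussian measures (Lewandowski, Ryznar
and \.Zak, 1995). We have no compactness for the drifts $h_n$, so we need a version that is uniform
in the shift.

\medskip
{\bf Lemma 5.5} {\em Let $y>0$, $u_0\in(0,1]$, $g\in\cC$ and $|g(u_0)|\ge\beta>0$. Then}
\[
\Prob(\|W+g\|\le y)\le\Prob(\|W\|\le y)-(1-e^{-\beta^2/8})\,\Prob\bigl(\|W\|\le y,\ W(u_0)>y-\beta/2\bigr).
\]

{\em Proof.} By symmetry we may assume $g(u_0)\ge\beta$. Write $W=W(u_0)\psi+W^\circ$ with
$\psi(u)=\min(u/u_0,1)$. The Gaussian process $W^\circ$ is independent of $W(u_0)$ and vanishes at
$u_0$. Let $\varphi$ be the density of $W(u_0)$, and for $j\in\{-1,0,1\}$ put
\[
f_j(s)=\varphi(s)\,\Prob(\|s\psi+W^\circ+jg\|\le y).
\]
Gaussian measures are log-concave (Borell, 1974), so $\Prob(\|f+W^\circ\|\le y)$ is a log-concave
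function of $f\in\cC$. Together with the explicit form of $\varphi$, this gives, for $v=(s+s')/2$,
\[
\sqrt{f_1(s)f_{-1}(s')}\le f_0(v)\,e^{-(s-s')^2/(8u_0)}.
\]
If $f_1(s)>0$, then $s\le y-\beta$. If in addition $v>y-\beta/2$, then $s'-s=2(v-s)>\beta$. Hence,
for all $s$ and $s'$,
\[
\sqrt{f_1(s)f_{-1}(s')}\le F(v):=f_0(v)\bigl(1-(1-e^{-\beta^2/8}){\bf 1}\{v>y-\beta/2\}\bigr).
\]
By the Pr\'ekopa--Leindler inequality (Pr\'ekopa, 1971), this implies
$(\int f_1\int f_{-1})^{1/2}\le\int F$. Both $\int f_1$ and $\int f_{-1}$ equal
$\Prob(\|W+g\|\le y)$, and $\int F$ is the stated bound. \eop

{\em Proof of Theorem 4.3}

We first invert the transformation. For $\vartheta>0$ and $f\in\cC$ with $f(0)=0$, put
\[
U_\vartheta f(t)=f(t)-t^\vartheta f(1)-\vartheta t^\vartheta\int_t^1s^{-\vartheta-1}f(s)\,ds .
\]
This function is continuous and vanishes at zero. Since
$\vartheta t^\vartheta\int_t^1s^{-\vartheta-1}ds=1-t^\vartheta$, we have $\|U_\vartheta f\|\le2\|f\|$.
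Let $f$ belong to some $\cC_a$, and let $J(t)=\int_0^tf(s)\,ds/s$. Then
$(t^{-\vartheta}J)'=t^{-\vartheta-1}T_\vartheta f$ and $f=T_\vartheta f+\vartheta J$. Integrating the
first identity over $[t,1]$ and substituting in the second, we get
\[
f-t^\vartheta f(1)=U_\vartheta T_\vartheta f .
\]
Apply this also to $T_\vartheta f$, and note that $U_\vartheta t^\vartheta=\vartheta t^\vartheta\log t$.
The result is
\begin{equation}\label{inv}
f-t^\vartheta f(1)-\vartheta\,T_\vartheta f(1)\,t^\vartheta\log t
=U_\vartheta^2T_\vartheta^2f=U_\vartheta^2S_\vartheta^{-1}\Lambda_\vartheta f .
\end{equation}
For $\vartheta<1$, the operator $S_\vartheta^{-1}=(I-G_\vartheta)^{1/2}$ is given by a power series
whose coefficients have absolute sum $2$, and $G_\vartheta$ is a contraction in the uniform norm. For
$\vartheta\ge1$ it is the identity. So $U_\vartheta^2S_\vartheta^{-1}$ has norm at most $8$ on
$\{f\in\cC:f(0)=0\}$, for every $\vartheta>0$.

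(i) Take $f=R(n\,\cdot)$ and $\vartheta=\theta^*$ in (\ref{inv}). By the definition of $\theta^*$ we
have $T_{\theta^*}f(1)=0$. Hence the bridge built with $\theta^*$ has norm at most $8\|V_n^*\|$.
Lemma 5.2 with $x=8z$ gives the bound on $1-\pi_n$. If $(O)$ fails, then $d_n$ is unbounded by
Lemma 5.3, and so $\limsup\pi_n=1$.

(ii) Theorem 4.2 shows that (a) implies (b). Clearly (b) implies (c), and (c) implies (d).

Assume (d). By (i), condition $(O)$ holds. By Theorem 2.1, relation (\ref{main}) holds with
$\widetilde\theta=\theta^*$. Put $W_n(u)=\Lambda_\theta Z_n(u^{1/\theta})$ and
$g_n(u)=\Lambda_\theta h_n(u^{1/\theta})$. A change of time does not affect the uniform norm, so
\[
\|V_n^*\|=\|W_n+g_n\|+o_p(1),\qquad W_n\Rightarrow W .
\]
The functions $g_n$ are nonrandom. By Skorokhod's representation theorem, for every $\eta>0$,
\[
1-\pi_n\le\Prob(\|W+g_n\|\le z+\eta)+o(1).
\]
Suppose that $|g_n(u_0)|\ge\beta>0$ along a subsequence, for some $u_0\in(0,1]$. Apply Lemma 5.5 with
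$y=z+\eta$ and $\eta<\beta/4$, and then let $\eta\to0$. Along that subsequence,
\[
\limsup(1-\pi_n)\le1-\varepsilon-(1-e^{-\beta^2/8})\,\Prob\bigl(\|W\|\le z,\ W(u_0)>z-\beta/4\bigr)<1-\varepsilon .
\]
This contradicts (d). Hence $\Lambda_\theta h_n\to0$ pointwise. These functions are uniformly bounded
by Lemma 5.1. By (\ref{inv}),
\[
\ell(h_n)=\ell\bigl(U_\theta^2S_\theta^{-1}\Lambda_\theta h_n\bigr).
\]
The functional $\ell\circ U_\theta^2S_\theta^{-1}$ is bounded in the uniform norm, so it is an
integral against a finite signed measure. By bounded convergence, $\ell(h_n)\to0$. Lemma 5.4 gives
$(H_0)$. \eop

{\em Proof of Theorem 4.4}

We use the standard two-point method. Fix $\eta>0$ and let $I_n=\{i:1\le np_i<2\}$. By (\ref{alpha}),
this set has $O(\sigma_n^2)$ elements, and $P_n=\sum_{i\in I_n}p_i=O(\sigma_n^2/n)$. For large $n$
define $q=q^{(n)}$ by
\[
q_i=p_i(1+\eta/\sigma_n)\ \ \mbox{for }i\in I_n,\qquad q_1=p_1-\eta P_n/\sigma_n,\qquad
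q_i=p_i\ \ \mbox{otherwise}.
\]
Then $\sum_ip_i^2/q_i=1+\sum_i(p_i-q_i)^2/q_i=1+O(1/n)$. By the Cauchy--Schwarz inequality,
\[
\Prob_p(B)^2\le\Prob_q(B)\Bigl(\sum_ip_i^2/q_i\Bigr)^n\le\Prob_q(B)/\gamma
\]
for some $\gamma>0$ that depends only on $p$ and $\eta$.

Let $m_q$ be the mean function under $q$. By (\ref{Phi}), uniformly in $t\in[0,1]$,
\[
m_q(nt)-m(nt)=\frac{\eta}{\sigma_n}\sum_{i\in I_n}ntp_i\,e^{-ntp_i}+O(1).
\]
By (\ref{alpha}), the measure with mass $\sigma_n^{-2}$ at each point $np_i$, $i\in I_n$, converges
weakly to $\theta y^{-\theta-1}dy/\Gamma(1-\theta)$ on $[1,2]$. With $(H_0)$ this gives, uniformly in $t$,
\[
m_q(nt)=\sigma_n^2t^\theta+\eta\sigma_ng(t)+o(\sigma_n),\qquad
g(t)=\frac{\theta t}{\Gamma(1-\theta)}\int_1^2y^{-\theta}e^{-ty}dy .
\]
In particular, $d_n(q)$ is bounded. Let $\vartheta_n$ attain the infimum in $d_n(q)$ up to $1/n$.
The term $k=[n/2]$ shows that $\vartheta_n-\theta=O(1/\sigma_n)$. As in (\ref{lin}),
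\[
\frac{m_q(nt)-t^{\vartheta_n}m_q(n)}{\sqrt{m_q(n)}}
=\eta\bigl(g(t)-t^\theta g(1)\bigr)-\sigma_n(\vartheta_n-\theta)\,t^\theta\log t+o(1)
\]
uniformly in $t$. The main terms on the right are equicontinuous, so their maximum modulus over the
points $k/n$ differs from their uniform norm by $o(1)$. Therefore $\liminf d_n(q)\ge\eta\delta$,
where $\delta$ is the distance in $\cC$ from $g$ to the span of $t^\theta$ and $t^\theta\log t$.
We have $g\ne0$ and $g(t)=O(t)$ at zero, and no nonzero element of the span is $O(t)$. So
$\delta>0$, and it remains to choose $\eta>D/\delta$. \eop

\bigskip

\footnotesize

{\sc Anderson, T. W.}, 1955. The integral of a symmetric unimodal function over a symmetric convex
set and some probability inequalities. Proc. Amer. Math. Soc. 6, 170--176.

{\sc Bahadur, R. R.}, 1960. On the number of distinct values in a large sample from an infinite
discrete distribution. Proc. Nat. Inst. Sci. India 26A, Supp. II, 67--75.

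{\sc Bingham, N. H., Goldie, C. M., Teugels, J. L.}, 1987. Regular Variation. Cambridge University Press.

{\sc Bochkarev, V. V., Lerner, E. Yu.}, 2016. The exact power law and Pascal pyramid. arXiv:1605.09052.

{\sc Borell, C.}, 1974. Convex measures on locally convex spaces. Ark. Mat. 12, 239--252.

{\sc Chakrabarty, A., Chebunin, M., Kovalevskii, A., Pupyshev, I., Zakrevskaya, N., Zhou, Q.}, 2020.
A statistical test for correspondence of texts to the Zipf--Mandelbrot law. Siberian Electronic
Mathematical Reports 17, 1959--1974.

{\sc Chebunin, M., Kovalevskii, A.}, 2016. Functional central limit theorems for certain statistics
in an infinite urn scheme. Statistics and Probability Letters 119, 344--348.

{\sc Chebunin, M., Kovalevskii, A.}, 2019. A statistical test for the Zipf's law by deviations from
the Heaps' law. Siberian Electronic Mathematical Reports 16, 1822--1832; arXiv:1711.01083.

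{\sc Chebunin, M., Kovalevskii, A.}, 2022. Limit theorems for forward and backward processes of
numbers of non-empty urns in infinite urn schemes. arXiv:2211.04721.

{\sc Conrad, B., Mitzenmacher, M.}, 2004. Power laws for monkeys typing randomly: the case of unequal
probabilities. IEEE Trans. Inform. Theory 50, 1403--1414.

{\sc Crow, L. H.}, 1974. Reliability analysis for complex, repairable systems. In: Reliability and
Biometry, SIAM, 379--410.

{\sc Durieu, O., Wang, Y.}, 2016. From infinite urn schemes to decompositions of self-similar Gaussian
processes. Electron. J. Probab. 21, paper 43.

{\sc Gnedin, A., Hansen, B., Pitman, J.}, 2007. Notes on the occupancy problem with infinitely many
boxes: general asymptotics and power laws. Probability Surveys 4, 146--171.

{\sc Jeulin, T., Yor, M.}, 1990. Filtration des ponts browniens et \'equations diff\'erentielles
stochastiques lin\'eaires. S\'eminaire de Probabilit\'es XXIV, Lecture Notes in Math. 1426, 227--265.

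{\sc Jost, C.}, 2007. A note on ergodic transformations of self-similar Volterra Gaussian processes.
Electron. Commun. Probab. 12, 259--266.

{\sc Karlin, S.}, 1967. Central limit theorems for certain infinite urn schemes. J. Math. Mech. 17, 373--401.

{\sc Khmaladze, E. V.}, 1981. Martingale approach in the theory of goodness-of-fit tests. Theory
Probab. Appl. 26, 240--257.

{\sc Lewandowski, M., Ryznar, M., \.Zak, T.}, 1995. Anderson inequality is strict for Gaussian and
stable measures. Proc. Amer. Math. Soc. 123, 3875--3880.

{\sc Pr\'ekopa, A.}, 1971. Logarithmic concave measures with application to stochastic programming.
Acta Sci. Math. (Szeged) 32, 301--316.

{\sc Smirnov, N. V.}, 1937. On the omega-squared distribution. Mat. Sb. 2, 973--993 (in Russian).

\end{document}
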